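# The Complexity of Necessary and Possible Committees: A Classification of Committee Scoring Rules for a Fixed Committee Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When votes are partial orders, a candidate or a committee may be elected in all completions of the votes, or only in some. The complexity of these questions has been studied for positional scoring rules and their top-$k$ winners. We classify it for all committee scoring rules, for every fixed committee size $k$, with a tie-breaking order given as input. Necessary committees can always be recognized in polynomial time. Possible committees and possible members are tractable for four scoring functions and NP-complete for all others. For rules with polynomial scores, necessary membership is tractable for the top-$k$ rules, for three more functions, and for another four when $k=2$. It is coNP-complete for all others. The hardness results require only that the rule avoids the tractable functions on a polynomially dense set of candidate numbers. In particular, they need no purity assumption.

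## 1 Introduction

Many elections choose a group: a parliament, a shortlist, or a page of recommendations. The group analogues of the positional scoring rules are the *committee scoring rules* of Elkind et al. [2017]. Each voter scores a committee by the positions of its members in the voter's ranking, and the committee with the largest total is elected. The class contains the *separable* rules, which elect the top-$k$ winners of a positional scoring rule. It also contains rules where the value of a member depends on the other members, such as that of Chamberlin and Courant [1983] and the ranked version of proportional approval voting [Faliszewski et al., 2019].

For preferences that are known only as partial orders, Konczak and Lang [2005] proposed to ask who wins in every completion and who wins in at least one. For a single winner, the Classification Theorem gives the complexity of these questions [Betzler and Dorn, 2010; Xia and Conitzer, 2011; Baumeister and Rothe, 2012]. Necessary winners are tractable for every positional scoring rule. Possible winners are tractable for plurality and veto, and NP-complete for every other *pure* rule, that is, a rule in which each score vector arises from the previous one by inserting an entry.

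Imber and Kimelfeld [2020a] began to extend this theorem to $k$ winners. For a fixed $k$, they showed that necessary top-$k$ winners are tractable when the scores are polynomial, and that possible top-$k$ winners are tractable for plurality and veto. For other rules, they proved the latter problem hard under polynomial scores and a strengthened form of purity. They asked for full classifications, and they posed the problem of necessary and possible members under other committee rules.

We solve this problem for the committee scoring rules with a fixed $k$. The table summarizes the result. Hardness assumes that the rule uses functions of the stated kind on a dense set of candidate numbers, in the sense of Section 2.

| Scoring function | Possible committee or member | Necessary committee | Necessary member (polynomial scores) |
|---|---|---|---|
| Plurality, veto, Perfectionist, reversed Perfectionist | P | P | P |
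| Other separable functions | NP-complete | P | P |
| Exceptional functions (five for $k=2$, one for $k\ge3$) | NP-complete | P | P |
| All others | NP-complete | P | coNP-complete |

Thus, the tractability theorem of Imber and Kimelfeld nearly characterizes the top-$k$ rules: for $k\ge3$ and polynomial scores, only three nonseparable functions escape the hardness of necessary membership. The separable case completes their classification of possible top-$k$ winners.

The proofs face two obstacles. First, the scores of overlapping committees cannot be set independently, so the usual method of prescribing scores through additional votes does not apply. We show that every nonseparable function can be made to penalize any chosen pair of candidates, and that this gives enough control. Second, an arbitrary scoring function has no formula to work with. We identify a few local patterns that imply hardness and determine all functions that avoid them.

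The closest later work is that of Imber and Kimelfeld [2020b]. It settles the top-$k$ problems when $k$ is part of the input, but keeps the above assumptions for a fixed $k$. Imber et al. [2022] study possible and necessary committees under Thiele rules with incomplete *approval* ballots, and we borrow their names for the problems. Lu and Boutilier [2013] select committees from partial rankings by minimizing regret. Fixing $k$ is natural here, since otherwise verifying a Chamberlin–Courant committee is hard even for complete votes [Sonar et al., 2020].

## 2 Preliminaries

**Committee Scoring Rules.** Fix $k\ge1$, and let $C$ be a set of $m>k$ candidates. A *vote* is a linear order on $C$, and a *profile* is a sequence of votes. A *committee* is a $k$-subset of $C$. A *position set* is a $k$-subset of $[m]=\{1,\dots,m\}$.

A *step* is a pair $(R,p)$ where $R\subseteq[m]$, $|R|=k-1$ and $p,p+1\in[m]\setminus R$. It leads from $R\cup\{p\}$ to $R\cup\{p+1\}$. For an integer-valued function $f$ on position sets, the *size* of the step is
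$$\delta(R,p)=f(R\cup\{p\})-f(R\cup\{p+1\}).$$
We call $f$ a *scoring function* if it is not constant and no step has negative size. Replacing a position by a smaller unused one then never lowers $f$. We write $\rho=\max f-\min f$.

A vote $T$ gives a committee $W$ the score $s(T,W)=f(I)$, where $I$ is the set of positions of $W$ in $T$. Scores add up over a profile. Two functions are *equivalent* if they differ by a positive factor and an additive constant.

A *rule* is a sequence $(f_m)_{m>k}$ of scoring functions, computable in time polynomial in $m$. It has *polynomial scores* if $\rho$ is bounded by a polynomial in $m$.

A *tie breaker* is a linear order on $C$. It favors $W$ over $W'$ if the first candidate of their symmetric difference is in $W$. We say that $W$ *defeats* $W'$ if it has a higher score, or has the same score and is favored. The *elected* committee is the one that defeats all others.

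A function is *separable* if it is equivalent to $\sum_{i\in I}s_i$ for a vector $s_1\ge\dots\ge s_m$. (The literature also says *weakly separable*.) The elected committee is then the set of top-$k$ winners of this vector.

**Partial Profiles.** A *partial profile* is a sequence of partial orders on $C$. A *completion* extends each of them to a vote. Given a partial profile and a tie breaker, we consider four problems:

- $\mathsf{PosCom}\langle k\rangle$ and $\mathsf{NecCom}\langle k\rangle$ ask whether a given committee is elected in some completion and in every completion, respectively.
- $\mathsf{PosMem}\langle k\rangle$ and $\mathsf{NecMem}\langle k\rangle$ ask whether a given candidate belongs to the elected committee in some completion and in every completion, respectively.

As $k$ is fixed, the possibility problems are in NP and the necessity problems are in coNP. We use the following known results. The first is the scheduling lemma of the cited paper, applied to the Borda vector.

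**Theorem 1** [Imber and Kimelfeld, 2020a]. *The following can be decided in polynomial time:*

1. *whether a partial order has a completion that puts a fixed number of given candidates in given positions;*
2. *whether a given set is the set of top-$k$ winners in some completion, under plurality or veto;*
3. *whether a candidate is a top-$k$ winner in every completion, for a fixed $k$ and a positional scoring rule with polynomial scores.*

**Additional Notation.** We write $[\![\varphi]\!]$ for $1$ if $\varphi$ holds and $0$ otherwise. A set of integers is *dense* if, for some polynomial $g$, it meets the interval $[N,g(N)]$ for every $N\ge1$. For example, a set that contains all large integers is dense.

## 3 The Classification

We call a function *basic* if it is equivalent to one of
$$\mathsf{pl}(I)=[\![1\in I]\!],\qquad \mathsf{pf}(I)=[\![I=\{1,\dots,k\}]\!],$$
$$\mathsf{ve}(I)=-[\![m\in I]\!],\qquad \mathsf{af}(I)=-[\![I=\{m-k+1,\dots,m\}]\!].$$
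Here $\mathsf{pl}$ and $\mathsf{ve}$ are plurality and veto, $\mathsf{pf}$ is the Perfectionist rule [Faliszewski et al., 2018], and $\mathsf{af}$ is its reversal.

For $k=2$, let $\mathsf{pl}'$ and $\mathsf{ve}'$ agree with $\mathsf{pl}$ and $\mathsf{ve}$, except that $\{1,m\}$ scores $0$. A function is *exceptional* if $k\ge2$ and it is equivalent to $\mathsf{pf}+\mathsf{af}$, or if $k=2$ and it is equivalent to one of
$$\mathsf{pl}',\qquad \mathsf{ve}',\qquad \mathsf{pl}+\mathsf{pf},\qquad \mathsf{pl}'+\mathsf{af}.$$

**Theorem 2.** *Fix $k\ge1$ and a rule $(f_m)$.*

1. *$\mathsf{NecCom}\langle k\rangle$ is in P.*
2. *$\mathsf{PosCom}\langle k\rangle$ and $\mathsf{PosMem}\langle k\rangle$ are in P if $f_m$ is basic for all large $m$. They are NP-complete if $f_m$ is not basic for a dense set of $m$.*
3. *Suppose that the rule has polynomial scores. $\mathsf{NecMem}\langle k\rangle$ is in P if, for all large $m$, the function $f_m$ is separable, basic or exceptional. It is coNP-complete if $f_m$ is none of these for a dense set of $m$.*

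For example, the Chamberlin–Courant function $m-\min I$ makes $\mathsf{PosCom}\langle k\rangle$, $\mathsf{PosMem}\langle k\rangle$ and $\mathsf{NecMem}\langle k\rangle$ hard for every $k\ge2$.

**Corollary 1.** *Fix $k\ge1$. Deciding whether a candidate is a possible top-$k$ winner is NP-complete for every positional scoring rule whose vector is equivalent to neither plurality nor veto for a dense set of $m$. This includes all pure rules other than plurality and veto.*

*Proof.* A separable function has $\delta(R,p)=s_p-s_{p+1}$, so for large $m$ it is basic only if its vector is plurality or veto. Deleting an entry from either of these vectors leaves a vector of the same kind or a constant one. Hence, once a pure rule uses another vector, it does so for all larger $m$. ∎

All our reductions are from *three-dimensional matching* (3DM), which is NP-complete [Karp, 1972]. An instance consists of disjoint sets $X,Y,Z$ of size $q$ and triples $E\subseteq X\times Y\times Z$. The question is whether $q$ of the triples cover all elements.

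Each reduction takes an instance of length $N$ and the table of a *single* function $f$ with $m\ge\kappa N$ candidates, where $\kappa$ is a sufficiently large constant depending on $k$. Density is used only to find a suitable $m$, by inspecting the tables.

This also addresses the rules that Theorem 2 leaves out, whose set of hard $m$ is infinite but not dense. By searching $\kappa N\le m<\kappa(N+1)$, a polynomial-time algorithm for such a rule would yield a polynomial-time algorithm for 3DM that is correct on all inputs of infinitely many lengths, with padding allowed. If there is no such algorithm, then the conditions for tractability in Theorem 2 are necessary as well as sufficient.

## 4 Hardness of Possible Committees and Members

### 4.1 Controlling the Scores

For a single winner, scores can be prescribed using circular votes [Baumeister et al., 2011]. We first develop a substitute for committees.

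A *frame* is a partition of $C$ into sets $K$, $A$ and $D$ such that:

- the number $j=k-|K|$ is $1$, $2$ or $3$;
- $|A|\ge j$ and $|D|\ge k$;
- $|A|-1$ is prime if $j\ge2$.

Let $\mathcal S$ be the family of committees $K\cup S$ with $S\subseteq A$ and $|S|=j$. There is a group $\Gamma$ of at most $m^3$ permutations of $A$ that is transitive on $\mathcal S$. For $j=1$, take a cyclic group. Otherwise, take $\mathrm{PGL}_2(\mathbb F_{|A|-1})$, which is 3-transitive on the projective line.

**Lemma 1.** *Given $f$ and a frame, we can construct in polynomial time a profile in which all committees of $\mathcal S$ have the same score, and every other committee scores at least $\rho$ less.*

*Proof.* Let $\mu_1$ be the average of $f$ over the position sets that contain $1$, and let $\mu_0$ be its average over the others. We first show that
$$\mu_1-\mu_0\ge\rho/m^{k+2}.$$

The left side is the average of $f((I\setminus\{i\})\cup\{1\})-f(I)$ over all pairs $(I,i)$ with $1\notin I$ and $i\in I$. There are at most $m^k$ pairs, and every term is nonnegative. The best and worst position sets are joined by $k(m-k)\le m^2$ steps, so some step has $\delta(R,p)\ge\rho/m^2$. Take $i=p+1$. Take $I=R\cup\{p+1\}$ if $1\notin R$, and $I=(R\setminus\{1\})\cup\{p,p+1\}$ otherwise. By monotonicity, this term is at least $\delta(R,p)$. The inequality follows.

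Assign weights $\omega=2$, $1$ and $0$ to the candidates of $K$, $A$ and $D$, respectively. The committees of maximum weight are exactly those of $\mathcal S$. Draw a random vote by choosing its first candidate with probability proportional to $\omega$, and ordering the rest uniformly. The expected score of $W$ is
$$\mu(W)=\mu_0+(\mu_1-\mu_0)\,\omega(W)/\omega(C).$$
Thus, in expectation, the committees of $\mathcal S$ lead all others by at least $\rho/(2m^{k+3})$.

We now choose votes $T_1,\dots,T_n$ deterministically. Let $\varepsilon_t=\sum_{i\le t}(s(T_i,\cdot)-\mu)$, a vector indexed by committees. Choose $T_{t+1}$ so that
$$\langle\varepsilon_t,\ s(T_{t+1},\cdot)-\mu\rangle\le0.$$
This inner product has expectation zero, so the method of conditional expectations finds such a vote, one position at a time. It runs in polynomial time because, given a nonempty prefix, the expected score of a committee is an average of at most $m^k$ values of $f$.

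It follows that $\|\varepsilon_n\|^2\le nm^k\rho^2$. For $n=36m^{3k+6}$, every committee in $\mathcal S$ leads every committee outside it by at least
$$\frac{n\rho}{2m^{k+3}}-2\rho\sqrt{nm^k}=6\rho m^{2k+3}\ge\rho.$$
Finally, replace each vote by all its images under $\Gamma$. This preserves the lead and equalizes the scores in $\mathcal S$. ∎

A *signed profile* is a sequence of votes with signs $\pm1$. Its scores are the signed sums.

**Lemma 2.** *Suppose that $f$ is not separable. Given a frame and distinct $u,v\in A$, we can construct in polynomial time a signed profile in which $W\in\mathcal S$ scores at most $-1$ if $u,v\in W$, and scores $0$ otherwise.*

*Proof.* Take distinct positions $p_1,p_1',\dots,p_e,p_e'$ and a set $R$ of $k-e$ further positions. They define a *difference of order $e$*:
$$\Delta=\sum_{J\subseteq[e]}(-1)^{|J|}f\big(R\cup\{p_i':i\in J\}\cup\{p_i:i\notin J\}\big).$$
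Let $e\le k$ be the largest order of a nonzero difference. Differences of order $e$ do not depend on $R$, since exchanging one element of $R$ changes them by a difference of order $e+1$.

If $e=1$, then $\delta(R,p)=s_p-s_{p+1}$ for some vector $s$. In that case $f(I)-\sum_{i\in I}s_i$ is unchanged by every step, and $f$ is separable. Hence $e\ge2$.

Fix positions with $\Delta\ne0$ and distinct $d_1,\dots,d_e\in D$. For $U=\{u_1,\dots,u_e\}\subseteq K\cup A$, take a vote with $u_i$ at $p_i$ and $d_i$ at $p_i'$. Let $T_J$ be this vote with $u_i$ and $d_i$ exchanged for all $i\in J$.

In $\sum_J(-1)^{|J|}T_J$, a committee $W\in\mathcal S$ that contains $U$ scores $\Delta$. If $u_i\notin W$, then the terms cancel in pairs that differ in $i$, and $W$ scores $0$. Reverse the signs if $\Delta>0$, and add these signed profiles over all $U$ that contain $u$ and $v$. ∎

**Definition 1.** A *load system* consists of a partial profile $\mathbf Q$, a *reference* completion $\mathbf T^0$, a family of committees called *nodes*, an integer *capacity* for each node, and a further committee $W^*$, the *target*. We require that:

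- the target has the same score in all completions of $\mathbf Q$;
- we are given a signed profile $\mathbf U$ in which each node scores its capacity and the target scores $0$.

The *load* of a node $W$ in a completion $\mathbf T$ is $s(\mathbf T,W)-s(\mathbf T^0,W)$. The completion is *feasible* if no load exceeds its capacity.

**Lemma 3.** *Let $\mathcal F$ consist of the nodes and the target of a load system. Suppose that, for a given frame, one of the following holds:*

1. *$\mathcal F=\mathcal S$.*
2. *$f$ is not separable, $\rho$ is polynomial in $m$, and $\mathcal F$ consists of the sets $K\cup S$ where $S$ is a $j$-clique of a given graph $H$ on $A$.*

*Let the tie breaker begin with the members of $W^*$. In polynomial time, we can add complete votes to $\mathbf Q$ so that the elected committee is always in $\mathcal F$, and is $W^*$ exactly when the completion of $\mathbf Q$ is feasible.*

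*Proof.* First add the signed profile $-\mathbf T^0-\mathbf U$. Now $W^*$ scores $0$, and each node scores its load minus its capacity.

In the second case, let $n_1$ be the number of votes so far, including those of $\mathbf Q$. No committee leads $W^*$ by more than $n_1\rho$. For each non-edge of $H$, add $n_1\rho+1$ copies of the signed profile of Lemma 2. The scores in $\mathcal F$ are unchanged, and all of $\mathcal S\setminus\mathcal F$ falls strictly below $W^*$.

Next, replace each negative vote $-T$ by the positive votes $\gamma T$, for all $\gamma\in\Gamma$ except the identity. This adds $\sum_{\gamma\in\Gamma}\gamma T$, which shifts all scores in $\mathcal S$ equally.

Let $n_2$ be the resulting number of votes, and add $n_2+1$ copies of the profile of Lemma 1. Every committee outside $\mathcal S$ now scores less than $W^*$. Since $W^*$ wins all ties, the lemma follows. ∎

### 4.2 The Gadgets

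Our load systems have a node for each element of $X\cup Y\cup Z$ and a *gadget* for each triple $(x,y,z)$. A gadget consists of a few partial orders and possibly some private nodes. It loads only its private nodes and the nodes of $x$, $y$ and $z$.

When analyzing a gadget, we may discard a completion of a partial order if it gives every node at least as much as a completion that we keep. An *outcome* of the gadget is a triple $(\ell_x,\ell_y,\ell_z)$ of loads that it can produce within the capacities of its private nodes.

**Lemma 4.** *Let $\alpha,\beta>0$. Give the nodes of $X\cup Z$ capacity $\alpha$ and those of $Y$ capacity $-\beta$. Suppose that every gadget has the outcomes $(0,0,0)$ and $(\alpha,-\beta,\alpha)$, and that all its outcomes satisfy*
$$\ell_x,\ell_z\ge0,\qquad \ell_y\ge-\beta,\qquad \ell_y<0\Rightarrow\ell_x\ge\alpha,\qquad \ell_y=-\beta\Rightarrow\ell_z\ge\alpha.$$
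*Then there is a feasible completion if and only if the 3DM instance has a solution.*

*Proof.* Given a solution, choose $(\alpha,-\beta,\alpha)$ for its triples and $(0,0,0)$ for the rest.

Conversely, in a feasible completion, consider the triples with $\ell_y<0$. Their $X$-elements are distinct, so there are at most $q$ of them. Each element of $Y$ needs one, and therefore has exactly one. All these triples thus have $\ell_y=-\beta$, so their $Z$-elements are distinct too. ∎

We call $f$ *uniform* if all its positive steps have the same size, and we then normalize this size to $1$. A step $(R,p)$ is *open* if $p-1$ and $p+2$ also belong to $[m]\setminus R$. Two steps $(R,p)$ and $(R',p)$ are *parallel* if $|R\cap R'|=k-2$.

Cases (A)–(C) of the next lemma adapt ideas from single-winner reductions [Xia and Conitzer, 2011; Baumeister and Rothe, 2012; Chakraborty and Kolaitis, 2020]. In particular, the distinction by step sizes follows Dey and Misra [2017]. Case (D) is specific to committees.

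**Lemma 5.** *In each of the following cases, we can construct in polynomial time a load system that satisfies the assumptions of Lemma 4.*

- *(A) $f$ is not uniform.*
- *(B) $f$ is uniform and has an open positive step.*
- *(C) $f$ is uniform and separable, and $s_p>s_{p+1}$ for at least two indices $p$.*
- *(D) $f$ is uniform and has two parallel positive steps.*

*The construction uses disjoint candidate sets $L$, $V$ and $\{d\}$, with $|V|=O(N)$. In (A)–(C), we have $|L|=k-1$, and the nodes are $L\cup\{u\}$ for $u\in V$. In (D), we have $|L|=k-2$, and the nodes are $L\cup\{u,v\}$ for the edges $\{u,v\}$ of a forest $G$ on $V$. Any committee disjoint from $V\cup\{d\}$ can be the target.*

*Proof.* In (A)–(C), the set $V$ consists of the elements and the private candidates, and we identify $u$ with its node.

A *transfer from $u$ to $v$* along a step $(R,p)$ is a partial order that puts $L$ in the positions $R$, leaves $u$ and $v$ incomparable in positions $p$ and $p+1$, and fixes everything else. Its reference completion has $u$ above $v$. *Performing* the transfer means choosing the other completion, which moves $\delta(R,p)$ from $u$ to $v$.

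The difference of the two completions of a transfer from $d$ to $v$ gives $\delta(R,p)$ to $v$, and gives $0$ to the other nodes and the target. Such differences provide the signed profile $\mathbf U$ for all capacities below.

**(A)** Let $\alpha<\beta$ be positive step sizes. The gadget has a private node $t$ of capacity $\max(0,\beta-2\alpha)$. It has a transfer of size $\beta$ from $y$ to $t$, and transfers of size $\alpha$ from $t$ to $x$ and from $t$ to $z$. We may perform none of them or all three. Since $\beta-\alpha$ exceeds the capacity of $t$, performing the first forces both others.

**(B)** Let $(R,p)$ be the open positive step, and put $L$ in $R$. Suppose first that $\delta(R,p-1)=\delta(R,p+1)=0$. Up to a constant, positions $p-1,\dots,p+2$ give a node the scores $(1,1,0,0)$. Fill them with two incomparable chains, $y\succ d$ and $x\succ z$. The upper two candidates are $\{y,d\}$, which is the reference, or $\{y,x\}$, or $\{x,z\}$. The outcomes are
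$$(0,0,0),\quad(1,0,0),\quad(1,-1,1),\tag{1}$$
and we take $\alpha=\beta=1$.

Otherwise, three consecutive positions give the scores $(2,1,0)$, up to a constant. We use a *sweep*: an interval of positions is filled with a chain $x\succ\dots\succ z$ and with $y$, which is incomparable to the chain. In the reference completion, $y$ comes first. Whenever the scores along the interval are $(2,1,\dots,1,0)$, the outcomes are
$$(0,0,0),\quad(1,-1,0),\quad(1,-2,1),\tag{2}$$
according to whether $y$ is first, inside or last. We take $\alpha=1$ and $\beta=2$.

**(C)** Two successive drops of the vector $s$ delimit an interval with scores $(2,1,\dots,1,0)$, up to a constant. Use a sweep on it. Other candidates may shift within the interval, but their individual scores do not change. By separability, the outcomes are (2) and the target is unaffected.

**(D)** There are a position $p$ and a $(k-2)$-set $R$ such that $\delta(R\cup\{i\},p)=1$ for at least two positions $i\notin R\cup\{p,p+1\}$. Call all such positions *live*, and call the other positions outside $R\cup\{p,p+1\}$ *dead*.

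Define transfers as before, with $L$ in $R$ and the incomparable pair at $p$ and $p+1$. Performing a transfer from $u$ to $v$ subtracts $1$ from $L\cup\{u,w\}$ and adds $1$ to $L\cup\{v,w\}$, for each $w$ in a live position. It changes no other committee that contains $L$.

The node of an element $a$ is an isolated edge $\{a,a'\}$ of $G$. Its capacity is provided by a transfer from $d$ to $a$ with $a'$ live. Each triple has private vertices $u,v,w_1,w_2,w_3$ and the private edges
$$e_1=\{v,w_1\},\qquad e_2=\{v,w_2\},\qquad e_3=\{u,w_3\},$$
each of capacity $0$. If there are only two live positions, we identify $w_3$ with $w_1$. In either case, $G$ is a forest. The gadget has four transfers.

| Transfer | Placed in live positions | Effect on the nodes |
|---|---|---|
| $y$ to $u$ | $y',w_3$ | $-1$ on $y$, $+1$ on $e_3$ |
| $u$ to $v$ | $w_1,w_2,w_3$ | $-1$ on $e_3$, $+1$ on $e_1$ and $e_2$ |
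| $w_1$ to $x$ | $v,x'$ | $-1$ on $e_1$, $+1$ on $x$ |
| $w_2$ to $z$ | $v,z'$ | $-1$ on $e_2$, $+1$ on $z$ |

If $w_3=w_1$, then dead positions exist, and the third transfer puts $u$ in one of them so that $e_3$ is unaffected.

The private capacities allow us to perform none of the transfers or all four. The first transfer forces the second, which forces the last two. We take $\alpha=\beta=1$. ∎

### 4.3 The Remaining Functions

Very few functions avoid all the patterns of Lemma 5.

**Lemma 6.** *Let $k\ge2$ and $m\ge k+4$. Suppose that $f$ is uniform, has no open positive step, and has no two parallel positive steps. Then $f$ is equivalent to $\mathsf{pf}$, $\mathsf{af}$ or $\mathsf{pf}+\mathsf{af}$.*

*Proof.* Let $w=m-k$. Represent $\{i_1<\dots<i_k\}$ by the Young diagram with row lengths $i_k-k\ge\dots\ge i_1-1$, inside a $k\times w$ box. A step adds one cell. Its *level* is the number of cells before the addition.

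Two distinct steps with a common start, or with a common end, lie in a square of steps whose opposite sides are parallel. Let $a,b$ be the sizes of the two first steps of the square, and let $a',b'$ be the sizes of their respective opposites. Then $a+b'=b+a'$. If $a=1$, then $a'=0$ by assumption, and so $b=1$. Likewise, $a'=1$ implies $a=0$ and $b'=1$. By symmetry, $a=b$ and $a'=b'$. Hence, steps that share a start or share an end have the same size.

Any diagram can be turned into the one with equally many cells that is filled row by row. To do so, repeatedly add a cell to the first row that is not full, and then remove a cell from the last nonempty row. This links all steps of one level through shared starts and ends. Therefore, the size of a step depends only on its level.

We now find an open step at every level $\ell$ with $1\le\ell\le kw-2$. Write $\ell=tw+r$ with $0\le r<w$.

- If $1\le r\le w-2$, take $t$ full rows and a row of length $r$. Extend the latter.
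- If $r=0$, take $t-1$ full rows and rows of lengths $w-1$ and $1$. Extend the row of length $1$.
- If $r=w-1$, then $t\le k-2$. Take $t$ full rows and rows of lengths $w-2$ and $1$. Extend the row of length $w-2$.

In each case, the chosen row is nonempty and longer than the next row, if there is one. It is also at least two cells shorter than the previous row, or than $w$ if it is the first row. This says exactly that the step is open.

Thus, positive steps occur only at levels $0$ and $kw-1$. Each of these levels has a single step, which gives the three functions. ∎

**Proof of hardness in Theorem 2(2).** Let $f$ not be basic.

Suppose that (A), (B) or (C) applies. Take a new candidate $c^*$ and the target $W^*=L\cup\{c^*\}$. Apply Lemma 3(1) with $K=L$ and $A=V\cup\{c^*\}$. This covers all separable $f$: a uniform vector with a single drop is plurality, is veto, or has an open positive step.

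Otherwise, $f$ is uniform and not separable, so $k\ge2$ and $\rho\le k(m-k)$. If (D) applies, take new candidates $c^*,c^{**}$ and $W^*=L\cup\{c^*,c^{**}\}$. Let $K=L$. Let $H$ consist of $G$, the edge $\{c^*,c^{**}\}$, and enough isolated vertices to make $|A|-1$ prime. By Bertrand's postulate, $O(N)$ vertices suffice. Apply Lemma 3(2).

By Lemma 6, only $f=\mathsf{pf}+\mathsf{af}$ remains. Take disjoint $(k-1)$-sets $L_1,L_2$ and a target $W^*$ of $k$ new candidates. The node of $x\in X$ is $L_1\cup\{x\}$, and the node of $a\in Y\cup Z$ is $L_2\cup\{a\}$. The gadget of a triple puts $L_1$ on top, $L_2$ at the bottom, and a sweep between them. Its outcomes are (1), so Lemma 4 applies with $\alpha=\beta=1$.

Here we set the scores directly. Fix a committee of unused candidates. A vote with this committee at the bottom and $W$ on top raises only $W$, by $1$. With such votes, give $W^*$ the score $|E|+1$, and give each node the reference score $|E|+1$ minus its capacity. All other committees score at most $|E|$, so the conclusion of Lemma 3 holds.

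In all cases, $W^*$ is a possible committee if and only if the 3DM instance has a solution. Some member of $W^*$ belongs to no node. This candidate is a possible member under the same condition. ∎

## 5 Hardness of Necessary Members

In this section, $f$ is not separable, basic or exceptional, and $\rho$ is polynomial in $m$. In particular, $k\ge2$.

We construct load systems in which a candidate $c$ belongs to every node but not to the target. By Lemmas 3 and 4, $c$ then fails to be a necessary member exactly when the 3DM instance has a solution.

### 5.1 The General Case

Suppose that (A) or (B) applies. Choose $c\in L$ and let $K=L\setminus\{c\}$. Let $W^*=K\cup S^*$, where $S^*$ consists of two new candidates. The graph $H$ has the edge $S^*$ and the edges $\{c,u\}$ for $u\in V$. After we pad $H$ with isolated vertices, Lemma 3(2) applies with $j=2$.

Suppose that (D) applies and $k\ge3$. Again choose $c\in L$ and let $K=L\setminus\{c\}$. Now let $W^*=K\cup S^*$, where $S^*$ consists of three new candidates. Let $H$ consist of $G$, all edges from $c$ to $V$, a triangle on $S^*$, and isolated vertices. Since $G$ is a forest, the triangles of $H$ correspond exactly to the nodes and the target. Lemma 3(2) applies with $j=3$.

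By Lemma 6, this proves the hardness in Theorem 2(3) for $k\ge3$.

### 5.2 The Case of $k=2$

It remains to treat uniform functions with $k=2$ and no open positive step. We write $f(i,j)$ for $f(\{i,j\})$ with $i<j$.

**Lemma 7.** *After adding a constant to such a function, there are $a,b,\sigma,\sigma',\tau,\tau'\in\{0,1\}$, with $\sigma\le a$ and $\sigma'\le b$, such that*
$$f(1,j)=a\ \ (3\le j\le m-1),\qquad f(1,2)=a+\tau,\qquad f(2,3)=\sigma,$$
$$f(i,m)=-b\ \ (2\le i\le m-2),\qquad f(m-1,m)=-b-\tau',\qquad f(m-2,m-1)=-\sigma'.$$
*Moreover, $-b\le f(1,m)\le a$, and all other values are $0$.*

*Proof.* Open steps connect all pairs with $i\ge2$ and $i+2\le j\le m-1$. Normalize their common value to $0$. For $3\le i\le m-3$, the value $f(i,i+1)$ lies between $f(i-1,i+1)$ and $f(i,i+2)$, so it is $0$ too.

Open steps also connect the pairs $(1,j)$ with $3\le j\le m-1$, and the pairs $(i,m)$ with $2\le i\le m-2$. Each of the six parameters is the size of a step. The inequalities follow from monotonicity. ∎

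We use nodes $\{c,u\}$ and a target of two new candidates, and apply Lemma 3 as in the first paragraph of Section 5.1. Transfers along any positive step provide the capacities. In the gadgets below, $c$ may move. The members of the target stay within positions $4,\dots,m-3$, where the target scores $0$.

**Case 1: $a=b=1$.** Use a sweep over all positions, with $c$ in the middle of the chain. The node of the first candidate scores $1$, that of the last scores $-1$, and the others score $0$. The outcomes are (2).

**Case 2: $\sigma'=1$.** Fill the last four positions with $c\succ x\succ z$ and an incomparable $y$. In the reference order $(y,c,x,z)$, both $x$ and $z$ score $-1$ and $y$ scores $0$. In every other order, the last of $x,y,z$ scores $-1$ and the other two score $0$. The outcomes are (1).

**Case 3: $\sigma=1$.** Fill the first five positions with $c,x,y,z,t$, subject to $c\succ t$, $y\succ t$, $c\succ z$ and $x\succ z$. The first three candidates are $\{c,y,t\}$, $\{c,x,y\}$ or $\{c,x,z\}$. We discard the orders that begin with $c$, since exchanging their first two candidates is allowed and raises no node.

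If $\tau=0$, then the two candidates that join $c$ in the first three positions score $1$, and the other two score $0$. Take $t=d$, which has no node, and the reference $\{c,y,t\}$. The outcomes are (1).

If $\tau=1$, let $t$ be a private node of capacity $0$. We also discard the orders that begin with $(x,c,y)$ or $(y,c,x)$, in favor of $(x,y,c)$. The remaining beginnings $(y,c,t)$, $(x,y,c)$ or $(y,x,c)$, and $(x,c,z)$ give the nodes $(x,y,z,t)$ the respective scores
$$(0,2,0,1),\qquad(1,1,0,0),\qquad(2,0,1,0).$$
Take the second as the reference. The first then overloads $t$, so the outcomes are $(0,0,0)$ and $(1,-1,1)$.

We may now assume that $\sigma=\sigma'=0$ and $a+b\le1$. If $a=b=0$, then $f$ is basic or exceptional. Hence,
$$f=g+\tau\,\mathsf{pf}+\tau'\,\mathsf{af},\qquad g\in\{\mathsf{pl},\mathsf{pl}',\mathsf{ve},\mathsf{ve}'\}.$$
Six of these sixteen functions are basic or exceptional. The next three cases cover the other ten.

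**Case 4: $\tau=1$ and $g\in\{\mathsf{pl}',\mathsf{ve}\}$, or $\tau'=1$ and $g\in\{\mathsf{pl},\mathsf{ve}'\}$.** Put $c$ first in the former case and last in the latter. Up to a constant, the remaining positions give the scores $(2,1,\dots,1,0)$. A sweep has the outcomes (2).

**Case 5: $f=\mathsf{ve}+\mathsf{af}$.** Take a private node $t$ of capacity $0$. Fill the last three positions with $c\succ t$ and an incomparable $y$. Relative to $(y,c,t)$, the order $(c,y,t)$ loads $t$ by $1$. The order $(c,t,y)$ loads $t$ by $2$ and $y$ by $-1$. Add transfers from $t$ to $x$ and from $t$ to $z$. Lowering $y$ forces both, so Lemma 4 applies with $\alpha=\beta=1$.

**Case 6: $f=\mathsf{ve}'+\mathsf{pf}$.** Take a chain $c\succ x\succ\dots\succ z$ of all candidates except $y$, and leave $y$ incomparable to it. In the reference completion $y$ is first, so $y$ scores $1$ and $z$ scores $-1$. The outcome is $(0,0,1)$ if $y$ is second, and $(1,-1,1)$ if $y$ is lower. Lemma 4 applies with $\alpha=\beta=1$.

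This completes the proof of hardness in Theorem 2(3). ∎

## 6 The Tractable Cases

When $m$ is bounded, there are only constantly many votes, and dynamic programming lists the possible vectors of vote counts. We therefore assume that $m$ is large. The table of $f_m$ tells us which case applies.

**Proof of Theorem 2(1).** We use pairwise comparisons, as Xia and Conitzer [2011] do for a single winner. A committee $W$ is necessary if and only if no $W'$ defeats it in any completion. For each $W'$, we maximize $s(T,W')-s(T,W)$ separately for each voter. To do so, we try all positions of the at most $2k$ candidates involved, using Theorem 1(1). We then add up the maxima and apply the tie breaker. ∎

Theorem 1(3) solves $\mathsf{NecMem}\langle k\rangle$ for separable functions with polynomial scores. Theorem 1(2) solves $\mathsf{PosCom}\langle k\rangle$ for $\mathsf{pl}$ and $\mathsf{ve}$. An algorithm for $\mathsf{PosCom}\langle k\rangle$ also solves both membership problems, since we can list the possible committees. Two tasks remain: $\mathsf{PosCom}\langle k\rangle$ for $\mathsf{pf}$ and $\mathsf{af}$, and $\mathsf{NecMem}\langle k\rangle$ for the exceptional functions.

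Both tasks ask whether a committee $W^*$ can simultaneously defeat a family of committees, which we again call nodes. In the first task, the nodes are all other committees. In the second, they are the committees that contain the given candidate $c$, and we try every $W^*$ that does not contain $c$.

The *excess vector* of a vote $T$ has the entry $s(T,W)-s(T,W^*)$ for each node $W$. We must choose one excess vector per voter so that each entry of the sum is at most $0$ or at most $-1$, depending on the tie breaker. For the functions at hand, this vector depends only on the first $k$ and last $k$ candidates. By Theorem 1(1), we can list each voter's vectors and keep the pointwise minimal ones.

Let $\mathbf 1$ be the all-ones vector, let $\mathbf e_w$ be the unit vector of a node $w$, and let $\mathbf e_\bot=\mathbf 0$.

**Lemma 8.** *The above problem is solvable in polynomial time if the minimal vectors of each voter are given in one of the forms*

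- *(F1) $\{\mathbf g+\mathbf e_w:w\in B\}$ or $\{\mathbf g-\mathbf e_w:w\in B\}$;*
- *(F2) $\{\mathbf g+2\mathbf e_y\}\cup\{\mathbf g+\mathbf 1+\mathbf e_w:w\in B\}$.*

*Here $\mathbf g$ is an integer vector, $y$ is a node, and $B$ is a nonempty set of nodes or is $\{\bot\}$. All three may depend on the voter.*

*Proof.* Say that a voter of form (F2) *deviates* if it does not choose $\mathbf g+2\mathbf e_y$. Suppose that two deviating voters have different nodes $y$ and $y'$. Undoing both deviations changes the sum by at most $2\mathbf e_y+2\mathbf e_{y'}-2\cdot\mathbf 1\le\mathbf 0$. We may therefore assume that all deviating voters have the same $y$.

Try every $y$ and every number $t$ of deviating voters. This fixes the sum, apart from the terms $\pm\mathbf e_w$. We choose these terms by an integral circulation in a network with a hub, which also represents $\bot$.

- A voter of form (F1) with sign $+$ takes exactly one unit from the hub and sends it into $B$.
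- A voter of form (F1) with sign $-$ takes exactly one unit from $B$ and sends it to the hub.
- An extra vertex takes exactly $t$ units from the hub. It sends at most one unit to each voter of form (F2) with node $y$, and that voter forwards it into $B$.
- Each node has an arc to the hub that carries its net inflow. This flow may be negative, and it is bounded above by what remains of the node's limit.

An integral circulation with such bounds can be found in polynomial time, if one exists. ∎

Call a vector *simple* if it equals $\gamma\mathbf 1$ or $\gamma\mathbf 1\pm\mathbf e_w$ for an integer $\gamma$.

**Lemma 9.** *The minimal members of a nonempty finite set of simple vectors have form (F1) or (F2).*

*Proof.* Arrange the simple vectors in classes:
$$\dots,\quad\{\gamma\mathbf 1-\mathbf e_w\}_w,\quad\{\gamma\mathbf 1\},\quad\{\gamma\mathbf 1+\mathbf e_w\}_w,\quad\{(\gamma+1)\mathbf 1-\mathbf e_w\}_w,\quad\dots$$
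Each vector is pointwise at most every vector of a later class, except for the pairs $\gamma\mathbf 1+\mathbf e_y$ and $(\gamma+1)\mathbf 1-\mathbf e_y$. So the minimal members either lie in one class, which gives (F1), or form exactly one such pair. The pair has form (F2), with $\mathbf g=\gamma\mathbf 1-\mathbf e_y$ and $B=\{\bot\}$. ∎

We now verify the assumption of Lemma 8 for each function. When $k=2$, we write $\mathbf e_u$ for the unit vector of $\{c,u\}$. We say that a completion *dominates* another if its excess vector is pointwise at most that of the other.

**The functions $\mathsf{pf}$, $\mathsf{af}$ and $\mathsf{pf}+\mathsf{af}$.** A vote gives a nonzero score to at most one node. For $\mathsf{pf}+\mathsf{af}$, this holds because $c$ cannot be among both the first $k$ and the last $k$ candidates. All excess vectors are simple.

**The functions $\mathsf{pl}'$ and $\mathsf{ve}'$.** Let $x$ be the first candidate of a vote and $u$ the last. According to whether $c$ is first, last or neither, the nodes score $\mathbf 1-\mathbf e_u$, $\mathbf 0$ or $\mathbf e_x$ under $\mathsf{pl}'$. They score $\mathbf 0$, $\mathbf e_x-\mathbf 1$ or $-\mathbf e_u$ under $\mathsf{ve}'$. Again, all excess vectors are simple.

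**The function $\mathsf{pl}+\mathsf{pf}$.** Let a vote begin with $(x,v)$. Its excess vector is
$$\begin{cases}\mathbf 1+\mathbf e_v&\text{if }x=c,\\ 2\mathbf e_x-[\![x\in W^*]\!]\mathbf 1&\text{if }v=c,\\ \mathbf e_x-\big([\![x\in W^*]\!]+[\![\{x,v\}=W^*]\!]\big)\mathbf 1&\text{otherwise.}\end{cases}$$
Let $O$ be the set of candidates, other than $c$, that the voter's partial order does not put below $c$.

- If $O=\emptyset$, then $c$ is always first, and we have (F1).
- If $O=\{y\}$, then every completion begins with $c$ or with $(y,c)$. When $y\in W^*$, the latter dominates. Otherwise, we have (F2) or a single vector.
- If $|O|\ge2$, then every possible first candidate $x\ne c$ can be followed by another member of $O$. These completions dominate all those with $c$ in the first two positions, and their vectors are simple.

**The function $\mathsf{pl}'+\mathsf{af}$.** An excess vector is simple unless $c$ is next to last. This cannot happen if the partial order puts two or more candidates below $c$. If it puts none below $c$, then moving $c$ from the next-to-last position to the last gives a dominating completion. In both cases, the minimal vectors are simple.

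Suppose that exactly one candidate $v$ is below $c$. Let $B$ be the set of maximal candidates other than $c$. For $x\in B$, there is a completion $T_x$ that begins with $x$ and ends with $(c,v)$. Its excess vector is
$$\mathbf e_x-\mathbf e_v-\varphi_x\mathbf 1,\qquad\text{where }\varphi_x=[\![x\in W^*\text{ and }v\notin W^*]\!].$$

A completion that begins with $c$ and ends with some $u$ has excess at least $\mathbf 1-\mathbf e_u$. It is dominated by $T_x$ for any $x\in B\setminus\{u\}$. Such an $x$ exists: take a maximal candidate at or above any candidate outside $\{c,v,u\}$.

A completion that begins with $x\in B$ gives the nodes at least $\mathbf e_x-\mathbf e_v$. It is dominated by $T_x$ unless it gives $W^*$ the score $1$ while $\varphi_x=0$. In that event, $W^*=\{x,v\}$ and $v$ is not last. The excess vector is then $\mathbf e_x-\mathbf 1\le-\mathbf e_v$, and this completion dominates every $T_{x'}$, since all $\varphi_{x'}$ are $0$.

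So either there is a single minimal vector, or the minimal vectors are those of the $T_x$ with the largest $\varphi_x$. Both cases have form (F1).

This completes the proof of Theorem 2. ∎

## 7 Concluding Remarks

We have extended the Classification Theorem to committee scoring rules with any fixed committee size. The proof treats one scoring function at a time, which is why purity plays no role in it.

The classification of necessary membership assumes polynomial scores. The assumption enters through Theorem 1(3) and through the number of penalty votes in Lemma 3, and we make no claim about that problem for larger scores. Other directions include committee sizes that are part of the input, restricted partial orders such as truncated ballots, and rules such as Monroe's, whose objective is not a sum of independent voter scores.
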